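# Multi-armed Bandits with Outcomes Missing Not at Random: The Optimal Regret and the Memory It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance of observing a reward depends on its value, a bandit algorithm can still learn from a mediator by solving a linear system. Mahrooghi, Moradi, Akbari and Kiyavash proved a regret guarantee for this setting, with no lower bound. We determine how far it can be improved. With $n$ arms, $K$ mediator values, $L$ outcome values, condition number $C$ and observation probabilities at least $\gamma$, the minimax regret is $C\sqrt{nTK\min\{K,1/\gamma\}/\gamma}$ up to a logarithmic factor. For fixed $\gamma$, this replaces the factor $KL$ of the earlier guarantee by $\sqrt K$. We then show that the optimal rate requires memory. For $K=L$, policies with polylogarithmically many bits pay a factor of essentially $K$ instead of $\sqrt K$, even when the condition number is polylogarithmic.

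## 1 Introduction

Patients who fare badly leave clinical trials, and dissatisfied customers skip the rating form. In such cases the outcome is missing not at random (MNAR), and averaging the observed rewards can rank the actions incorrectly. An auxiliary variable can remove the bias if it is informative about the outcome and otherwise unrelated to the missingness [2, 3]. Recent work studies weakly informative variables of this kind [4] and their use in off-policy evaluation [5].

The correction involves a table of counts for every arm, whereas ordinary stochastic bandits can be played almost optimally with a few machine words [6]. Memory lower bounds are known for parity learning [7], and for telling planted structure from pure noise [8, 9, 10]. The nearest result to ours is the recent $\Omega(k/(s\varepsilon^2))$ sample bound for estimating entropy on $k$ symbols with $s$ bits [11].

The closest work on bandits is that of Mahrooghi et al. [1]. They pair their algorithms with lower bounds when outcomes are missing at random. For MNAR outcomes they give only an upper bound, whose worst case is of order $CKL\gamma^{-2}\sqrt{nT\log T}$. For outcomes missing at random, they also ask whether simpler schemes could avoid the mediator, and show that discarding it causes linear regret.

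This paper makes two contributions. First, we find the minimax regret of their MNAR model, including its dependence on every parameter. Second, we show that policies which see the mediator but store little cannot attain it. Their variance must grow like $K^2$, while the unrestricted optimum grows like $K$. A cost of the form $K/s$, as in [11], could not give this separation. We obtain it from a new streaming lower bound for a chain of hidden sign vectors.

Section 2 sets up the problem, Section 3 gives the minimax regret, and Section 4 treats limited memory. Section 5 lists limitations. The algorithm is in Appendix A and the proofs are in Appendix B.

## 2 Formalization and Problem Setup

There are $n\ge2$ arms and $T\ge2$ rounds. Pulling arm $a$ draws an independent triple $(M,Y,O)$. The mediator $M$ takes $K$ values, the reward $Y$ lies in a known set $\mathcal Y\subset[-1,1]$ of size $L$, and $O\in\{0,1\}$. The agent sees the record $(M,Y)$ if $O=1$ and $(M,?)$ otherwise. With $\mu_a=\mathbb E[Y\mid a]$ and $T_a$ the number of pulls of $a$, the regret is
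$$R_T=\sum_aT_a\big(\max_b\mu_b-\mu_a\big).$$

Let $\Theta_a=[\mathbb P(m,y,O=1\mid a)]_{K\times L}$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. The following are the assumptions of [1, Section 3.3], with common constants for all arms.

**Assumption 1 (MNAR and positivity).** Given the arm and $Y$, the indicator $O$ is independent of $M$. Every mediator value has positive probability, and $\gamma_{y,a}:=\mathbb P(O=1\mid y,a)\ge\gamma$.

**Assumption 2 (Completeness and conditioning).** Each $\Theta_a$ has rank $L$, and $\|\Theta_a\|_\infty\|\Theta_a^\dagger\|_\infty\le C$.

Write $w_a=(1/\gamma_{y,a})_y$. The law of the mediator is then $p_a=\Theta_aw_a$, and
$$\mu_a=\sum_{m,y}y\,\Theta_a[m,y]\,w_a[y].\tag{1}$$
Conversely, take any $\Theta\ge0$ with nonzero rows and any $w\in[1,1/\gamma]^L$ with $\mathbf 1^\top\Theta w=1$. They define an arm satisfying Assumption 1, through $\mathbb P(m,y)=\Theta[m,y]w[y]$ and $\gamma_y=1/w[y]$.

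The paper [1] also normalizes $\sum_{y\in\mathcal Y}|y|=1$. Our upper bound does not need this, and both lower bounds use an alphabet that satisfies it. Policies know $n,T,K,\mathcal Y,C$ and $\gamma$. All implied constants are absolute.

## 3 MAB with Outcomes Missing Not at Random

Define
$$V=\frac{C^2K}{\gamma}\min\Big\{K,\frac1\gamma\Big\}.$$
Algorithm 1 fits $w_a$ to the empirical version of $p_a=\Theta_aw_a$, substitutes it in (1), and plays an upper confidence bound.

**Theorem 1 (Regret guarantee for Algorithm 1).** Suppose that $K=L$, or that $T\ge nC^2KL^2/\gamma$. Under Assumptions 1 and 2,
$$\mathbb E[R_T]=O\Big(\sqrt{nTV\log(nKT)}\Big).$$

For $K=L$ the bound holds at every horizon, including those too short to estimate $\Theta_a$ in $\|\cdot\|_\infty$. The proof leaves out one row at a time, an idea used for Markov decision processes in [12]. The next result shows that only the logarithm can be improved.

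**Theorem 2 (Minimax lower bound for MNAR).** Let $3\le L\le K$, $C\ge48$ and $\gamma\le1/8$. There is an alphabet $\mathcal Y$ on which every policy has, for some instance satisfying Assumptions 1 and 2,
$$\mathbb E[R_T]=\Omega\big(\min\{T,\sqrt{nTV}\}\big).$$

**Discussion 1.** The linear dependence on $C$ in [1] is therefore necessary, and the dependence on $L$ is not. The cost of missingness changes at $K=1/\gamma$. Below this point the regret scales as $\gamma^{-1/2}$, as it does for outcomes missing completely at random [1]. Above it, the regret scales as $\gamma^{-1}$.

## 4 MAB with Missing Outcome and Limited Memory

An *$s$-bit policy* carries a state in $\{0,1\}^s$ between rounds. It chooses an arm from this state, then computes the next state from the old one and the new record. Both maps are arbitrary. They may also depend on the round number and on an unlimited random seed.

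**Theorem 3 (Lower bound under limited memory).** There is an absolute constant $c_0$ with the following property. Let $K=L$, $\gamma\le2/5$, $s\ge\log_2T$ and $D=\lceil2\log_2(CK)\rceil$. Suppose $K\ge c_0D$ and $C\ge c_0s^2D^4$. There is an alphabet $\mathcal Y$ on which every $s$-bit policy has, for some instance satisfying Assumptions 1 and 2,
$$\mathbb E[R_T]=\Omega\Big(\min\Big\{T,\ \frac{CK\sqrt{nT}}{s^{5/2}D^6}\Big\}\Big).$$

For example, fix $\gamma=1/8$ and take $s=\lceil\log^2K\rceil$ and $C=\log^9K$, with $n$ and $T$ polynomial in $K$. Up to powers of $\log K$, the bounds compare as follows.

| | Regret | Bound is linear in $T$ until |
|---|---|---|
| Guarantee of [1] | $K^2\sqrt{nT}$ | $T\approx nK^4$ |
| Optimal policy (Theorems 1 and 2) | $\sqrt{K}\sqrt{nT}$ | $T\approx nK$ |
| Every $s$-bit policy (Theorem 3) | at least $K\sqrt{nT}$ | $T\approx nK^2$ |

Taking instead $C=\sqrt K$, $n=2$ and $T=K^4$ shows that near-optimal regret requires $K^{1/5-o(1)}$ bits.

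The proof rests on the following *chain problem*. Fix integers $k,D\ge1$ and let $r=2D+1$. Let $u_0=u_r=\mathbf 1$, and let $u_1,\dots,u_{r-1}$ be independent and uniform in $\{\pm1\}^k$. Link $j\in\{1,\dots,r\}$ has a correlation $z_j$, with $z_j=z_{r+1-j}$.

A stream has $N$ steps, each of which is idle or assigned in advance to a link. Given $u$, the steps are independent. A step on link $j$ shows $(i,i',\sigma)\in[k]^2\times\{\pm1\}$ with probability
$$\frac{1+z_j\,\sigma\,u_j(i)\,u_{j-1}(i')}{2k^2}.\tag{2}$$
A *program* starts in a fixed state and updates it at each step by an arbitrary map, which may depend on the step.

**Proposition 4 (Chain bound).** There is an absolute constant $c_1\in(0,1)$ with the following property. Let a program have at most $e^h$ states, with $h\ge2$ and $N\le e^h$. Let $0<\rho\le c_1/(hD)^2$. Let $\ell\le2^D$ be a power of two such that
$$\ell=1\quad\text{or}\quad\sqrt\ell\le\frac{c_1k}{\rho h^{5/2}D^3}.\tag{3}$$
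Set all correlations to $\rho$. For $\varepsilon\in[0,1]$, lowering the middle correlation $z_{D+1}$ to $(1-\varepsilon)\rho$ changes the law of the final state by at most $\varepsilon\sqrt{1+N/\ell}+1/100$ in total variation.

**Discussion 2.** We place the chain inside $\Theta_a$ so that the mean reward depends on $\prod_j(z_j/\rho)$. Informally, a small program can follow a path along the chain, losing a factor $\rho$ of signal at each link. It can also wait for a chosen pair $(i,i')$, which takes about $k^2$ steps. A policy that inverts the whole matrix pays neither cost.

Comparison with pure noise cannot prove Proposition 4. The two end links involve only one hidden vector each, so a small program detects them early. We instead double the length of a time window while moving one link inward from each end. The passage from low-order coefficients to all orders is inspired by Fourier growth bounds for branching programs [13, 14].

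## 5 Limitations and Concluding Remarks

The MNAR guarantee of [1] can be lowered to $\sqrt{nTV}$, up to a logarithm, and no further. Policies with little memory fall polynomially short of this rate.

For $K>L$, our minimax bounds match only at long horizons. Theorem 3 requires $C$ to grow with $s$, and its powers of $s$ are not optimized. We do not have a small-memory policy matching it on the whole class, so the true cost of limited memory may be larger. The paper is theoretical and contains no experiments.

# Appendix

Section A states the algorithm. Section B proves Theorem 1, Theorem 2, Proposition 4 and Theorem 3, in that order.

## A Main Algorithm

**Algorithm 1.** Let $c_2$ be a large absolute constant and $\Lambda=2\ln(nKT)$. Put $L'=2$ if $K=L$, and $L'=L$ otherwise. Let $J$ be the $K\times L$ matrix with ones on the diagonal and zeros elsewhere.

1. Draw $\xi$ uniformly from $[0,1/T]$.
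2. Pull each arm $N_0=\lceil c_2C^2K(L'+\Lambda)/\gamma\rceil$ times, stopping if the horizon is reached.
3. In each later round, for every arm:
   - form the empirical frequencies $\hat\Theta_a$ and $\hat p_a$;
   - choose $\hat w_a\in\arg\min_{v\in\mathbb R^L}\|(\hat\Theta_a+\xi J)v-\hat p_a\|_\infty$;
   - set $\hat\mu_a=\sum_{m,y}y\,\hat\Theta_a[m,y]\,\hat w_a[y]$.

   Then pull an arm maximizing $\hat\mu_a+c_2\sqrt{V\Lambda/N_a}$, where $N_a$ is its number of pulls so far.

## B Technical Proofs

### B.1 Proof of Theorem 1

Fix an arm, drop its index, and consider its first $N$ records, where $N_0\le N\le T$. Let $\bar\gamma=\mathbb P(O=1)$ and $\theta=\|\Theta\|_\infty$, so that $\theta\ge\bar\gamma/K\ge\gamma/K$. Put
$$\tilde\Theta=\hat\Theta+\xi J,\qquad\zeta=\hat p-\tilde\Theta w,\qquad d=\hat w-w.$$
The choice of $\hat w$ gives $\|\tilde\Theta d\|_\infty\le2\|\zeta\|_\infty$. The estimates below hold together with probability $1-O(Ke^{-\Lambda})$.

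*The residual.* Up to an error $1/(\gamma N)$, the entry $\zeta_m$ is an average of independent centered copies of $1\{M=m\}(1-Ow[Y])$. These are bounded by $1/\gamma$, and their variance is at most
$$\sum_y\Theta[m,y]w[y]^2\le\nu^2:=\min\{\theta/\gamma^2,\,1/\gamma\}.$$
Since $N\min\{\theta,\gamma\}\ge\Lambda$, Bernstein's inequality gives $\|\zeta\|_\infty=O(\nu\sqrt{\Lambda/N})$.

*Leaving out a row.* If $K>L$, let $\mathcal V_m=\mathbb R^L$. If $K=L$, then $\tilde\Theta$ is almost surely invertible, because $\xi$ has a density. In that case $\tilde\Theta d=\zeta$, and we let
$$\mathcal V_m=\{v:\tilde\Theta_{-m}v\in\operatorname{span}(\zeta_{-m})\},$$
where the subscript $-m$ deletes row $m$. In both cases $d\in\mathcal V_m$ and $\dim\mathcal V_m\le L'$. Moreover, $\mathcal V_m$ is determined by $\xi$ and the records with $M\ne m$.

Condition on these, and on the number $n_m$ of complete records with $M=m$. The outcomes $Y_1,\dots,Y_{n_m}$ of those records are independent with law $\Theta[m,\cdot]/\theta_m$, where $\theta_m$ is the row sum. With $\bar v=(\Theta v)_m/\theta_m$,
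$$\big((\hat\Theta-\Theta)v\big)_m=\frac1N\sum_{i\le n_m}(v[Y_i]-\bar v)+\Big(\frac{n_m}N-\theta_m\Big)\bar v.$$
The $\|\cdot\|_\infty$ unit ball of $\mathcal V_m$ has a $\frac12$-net of size at most $5^{L'}$. Apply Hoeffding's inequality on this net and Bernstein's inequality to $n_m$. For all $m$ and all $v\in\mathcal V_m$, we obtain
$$\big|\big((\tilde\Theta-\Theta)v\big)_m\big|\le O\Big(\sqrt{\theta(L'+\Lambda)/N}\Big)\|v\|_\infty\le\frac{\theta}{2C}\|v\|_\infty,$$
where the last step uses $N\ge N_0$. Take $v=d$ and use $d=\Theta^\dagger\Theta d$:
$$\|d\|_\infty\le\frac C\theta\Big(2\|\zeta\|_\infty+\frac\theta{2C}\|d\|_\infty\Big),\qquad\text{so}\qquad\|d\|_\infty\le\frac{4C}\theta\|\zeta\|_\infty.$$

*The mean.* By Bernstein's inequality, the fraction of complete records is at most $2\bar\gamma$, and the average of $OYw[Y]$ is within $O(\sqrt{\Lambda/(\gamma N)})$ of $\mu$. Since $\bar\gamma\le\min\{1,K\theta\}$, we have $C^2\bar\gamma^2\nu^2/\theta^2\le V$. Hence
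$$|\hat\mu-\mu|\le2\bar\gamma\|d\|_\infty+O\big(\sqrt{\Lambda/(\gamma N)}\big)\le c_2\sqrt{V\Lambda/N}.$$

*The regret.* By a union bound over arms and sample sizes, failures contribute $O(1)$. Otherwise, each pull of $a$ in step 3 costs at most $2c_2\sqrt{V\Lambda/N_a}$. Summing and applying Cauchy–Schwarz gives
$$\mathbb E[R_T]=O\big(\min\{T,nN_0\}+\sqrt{nTV\Lambda}\big).$$
Here $N_0=O(V\Lambda+C^2KL'/\gamma)$ and $\min\{T,nV\Lambda\}\le\sqrt{nTV\Lambda}$. If $K=L$, the second term in $N_0$ is $O(V)$. If $K>L$, the condition on $T$ gives $nC^2KL/\gamma\le\sqrt{nTV}$. ∎

### B.2 Proof of Theorem 2

Both lower bounds use the following standard reduction. In it and in the proofs of Theorems 2 and 3, $N=\lfloor3T/(2n)\rfloor$.

**Lemma 5.** Consider a base instance, possibly random, in which $\mathbb P(Y=y_1)$ is the same for all arms. Let alternative $a$ raise this probability by at least $\Delta$ on arm $a$ alone. Suppose that for each $a$, the probability of $\{T_a\le N\}$ differs by at most $1/6$ between the base and alternative $a$. Then, for an alphabet that depends only on $\Delta$ and $L$ and has $\sum|y|=1$, some instance has expected regret at least $\Delta T/48$.

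*Proof.* Take $y_1=1-\Delta/4$, and let the other outcomes be distinct positive numbers summing to $\Delta/4$. Each mean is then within $\Delta/4$ of $\mathbb P(Y=y_1)$. So arm $a$ leads by at least $\Delta/2$ in alternative $a$.

In the base, some arm has $\mathbb E[T_a]\le T/n$, and hence $\mathbb P(T_a\le N)\ge1/3$. In its alternative, this event has probability at least $1/6$, and it forces at least $T/4$ suboptimal pulls. ∎

*The matrix.* Put $\eta=24/C\le1/2$. For $\beta\in[\frac12,1]$, define a nonnegative $K\times L$ matrix $B_\beta$ by
$$(B_\beta v)_m=S+\begin{cases}\eta v_1+\beta v_3,&m=1,\\ \eta v_2,&m=2\text{ or }m>L,\\ v_m,&3\le m\le L,\end{cases}\qquad S=v_1+v_2.$$
Then $\|B_\beta\|_\infty\le4$, and
$$(B_\beta v)_1+(B_\beta v)_2-\beta(B_\beta v)_3=\kappa S,\qquad\kappa:=2+\eta-\beta\in[1,2].$$
Thus $\|B_\beta v\|_\infty\le1$ implies $|S|\le3$, and then $\|v\|_\infty\le6/\eta$. In particular, $B_\beta$ has rank $L$.

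The orthogonal projection onto its range averages coordinate $2$ with the coordinates $m>L$, and fixes the others. It does not increase $\|\cdot\|_\infty$, so $\|B_\beta^\dagger\|_\infty\le6/\eta$. Assumption 2 follows.

*The arms.* Let $\lambda=\min\{K,1/(4\gamma)\}\ge2$ and $\omega=1/(\gamma\lambda)\ge4$. Set $w_3=\omega\lambda$, and $w_y=\omega$ for $y\ne3$. Then $Z:=\mathbf 1^\top B_1w$ lies in $[2\omega K,5\omega K]$. Every base arm is $(B_1/Z,\,w)$.

For $\varepsilon\le1/2$, put $\delta=\varepsilon\eta/\lambda$, $\beta=1-\delta$ and $t=\varepsilon\eta\omega/\kappa$. Define
$$d_1=t(1+1/\eta),\qquad d_2=-t/\eta,\qquad d_y=-t\quad(y\ge3).$$
Substitution gives $B_\beta d=\delta w_3e_1$, so $B_\beta(w+d)=B_1w$. Also $w+d\in[2,1/\gamma]^L$. Hence $(B_\beta/Z,\,w+d)$ is a valid arm, and we use it as the alternative. It raises $\mathbb P(Y=y_1)$ by $(K+\eta)d_1/Z\ge\varepsilon/10$.

*The divergence.* The two arms have the same mediator law. Their records differ only in that mass $\delta/Z$ moves from $(1,y_3)$ to $(1,?)$. Both cells have mass at least $1/(2Z)$ under either arm. Bounding KL by $\chi^2$, the divergence per record is at most
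$$\frac{4\delta^2}Z\le\frac{2\varepsilon^2\eta^2\gamma}{\lambda K}=O(\varepsilon^2/V).$$
The event $\{T_a\le N\}$ depends on arm $a$ only through its first $N$ records. Take $\varepsilon$ to be a small constant times $\min\{1,\sqrt{nV/T}\}$. Pinsker's inequality and Lemma 5 complete the proof. ∎

### B.3 Proof of Proposition 4

We use two published inequalities.

- **Rosenthal–Burkholder** [15, Theorem 4.1]. For real martingale differences $\Delta_i$ and $h\ge2$,
$$\Big\|\sum_i\Delta_i\Big\|_h=O\Big(\sqrt h\,\Big\|\Big(\sum_i\mathbb E[\Delta_i^2\mid\text{past}]\Big)^{1/2}\Big\|_h+h\,\big\|\max_i|\Delta_i|\big\|_h\Big).$$
- **Hypercontractivity** [16, Theorem 9.21]. A polynomial $f$ of degree two in independent uniform signs satisfies $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$.

Pad the stream with idle steps to a multiple of $\ell$. A *window of level $i$* is a dyadic interval of steps of length $2^i\le\ell$. The *depth* of link $j$ is $\min\{j,r+1-j\}$, so the correlations $z_1,\dots,z_{D+1}$ are indexed by depth. For a step $t$ that is not idle, let $\chi_t(u)$ be the sign multiplying $z_j$ in (2), and let $j(t)$ be the depth of its link.

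For fixed $u$, the program's transition matrix across a window $W$ is the polynomial
$$P_W(z)[q,q']=\mathbb E_{\rm unif}\Big[1\{q\to q'\}\prod_{t\in W}\big(1+z_{j(t)}\chi_t(u)\big)\Big].$$
The expectation is over uniform data, and idle steps contribute no factor.

For $W$ of level $i\ge1$, substitute $z_1=\dots=z_{i-1}=\rho$ and $z_i=0$. Let $Q_{W,\alpha}$ be the coefficient of $z^\alpha$ in the resulting polynomial in $z_{i+1},\dots,z_{D+1}$. Setting $z_i=0$ cuts the interior of the chain off from both ends. The next lemma says that the interior then has little effect at low orders.

**Lemma 6.** With probability at least $99/100$ over $u$, every window $W$ of level at least one satisfies
$$\sum_{1\le|\alpha|\le4D}(32\rho)^{|\alpha|}\,\|Q_{W,\alpha}\|_\infty\le\frac12.\tag{4}$$

*Proof.* There is nothing to prove if $\ell=1$. Otherwise, fix a level $i\ge1$ and condition on the vectors $u_j$ with $j<i$ or $j>r-i$. Write $u$ for the remaining vectors, which are uniform.

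Run the program on data in which links of depth below $i$ have correlation $\rho$ and all other links have correlation zero. These data are independent across steps and independent of $u$. Let $\mathbb E$ and $\|\cdot\|_h$ refer to the data.

Put $p=4Dh$. For functions of $u$, let $\langle f,g\rangle$ be the average of $fg$, and let $\|f\|_{(d)}$ be the $L^{p/d}$ norm. Call $\phi$ a *$d$-test* if its norm in the dual of $L^{p/d}$ is at most one.

For a window $W$ of any level, let $F_{W,\alpha}$ be the coefficient of $z^\alpha$ in $\prod_{t\in W,\,j(t)>i}(1+z_{j(t)}\chi_t)$. It is a random function of $u$, with mean zero when $\alpha\ne0$. For a given start state, define
$$Z_{W,\alpha}=\mathbb E[F_{W,\alpha}\mid\text{state at the end of }W].$$
For $1\le d=|\alpha|\le4D$, let $\Gamma_\alpha$ be the least number such that, for all windows, start states and $d$-tests,
$$\big\|\,\|Z_{W,\alpha}\|_{(d)}\big\|_h\le\Gamma_\alpha,\qquad\mathbb E\langle Z_{W,\alpha},\phi\rangle^2\le\Gamma_\alpha^2\,\frac{|W|}\ell.\tag{5}$$

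*Step 1: what a state can retain.* Let $X=\sum_U\Delta_U$ be a sum of martingale differences whose values are functions of $u$, with at most $e^h$ terms not identically zero. Suppose that for every $d$-test $\phi$, the conditional variances of the $\langle\Delta_U,\phi\rangle$ sum to at most $v^2$, and each $\|\langle\Delta_U,\phi\rangle\|_h$ is at most $b$. If $S$ takes at most $e^h$ values, then
$$\big\|\,\|\mathbb E[X\mid S]\|_{(d)}\big\|_h=O(\sqrt h\,v+hb),\qquad\mathbb E\langle\mathbb E[X\mid S],\phi\rangle^2\le v^2.\tag{6}$$
The second bound follows from Jensen's inequality. For the first, choose a test $\phi_q$ attaining the norm of $\mathbb E[X\mid S=q]$ for each $q$. Then
$$\|\mathbb E[X\mid S]\|_{(d)}\le\mathbb E\big[\max_q|\langle X,\phi_q\rangle|\,\big|\,S\big].$$
A maximum of $e^h$ variables costs a factor of at most $e$ in $L^h$. Apply this to the maximum over $q$, and again to the maximum in the Rosenthal–Burkholder inequality.

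*Step 2: first order.* If $|\alpha|=1$, then $F_{W,\alpha}$ is a sum of independent terms $\chi_t$. For a $1$-test $\phi$ we have $|\langle\chi_t,\phi\rangle|\le1$. By hypercontractivity and duality, the squared degree-two Fourier coefficients of $\phi$ sum to at most $p^2$.

Both vectors joined by a link of depth above $i$ belong to $u$. So, up to sign, $\chi_t$ is uniform among $k^2$ distinct degree-two characters, and $\mathbb E\langle\chi_t,\phi\rangle^2\le p^2/k^2$. By (6), (3) and the bound on $\rho$,
$$\Gamma_\alpha=O\Big(h+\frac{p\sqrt{h\ell}}k\Big)=O\Big(\frac{c_1}{\rho hD^2}\Big).\tag{7}$$

*Step 3: higher orders.* Let $d=|\alpha|\ge2$. Group the products in $F_{W,\alpha}$ by the smallest window $U$ containing all their steps. If $U',U''$ are the halves of $U$, then
$$F_{W,\alpha}=\sum_{U\subseteq W,\ |U|\ge2}\ \sum_{\substack{\beta+\beta'=\alpha\\ \beta,\beta'\ne0}}F_{U',\beta}\,F_{U'',\beta'}.$$
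Fix the length of $U$ and the pair $(\beta,\beta')$. Condition on the states at the endpoints of all the halves, which include the end state of $W$. This constrains the data of each half separately, so different halves remain independent. The conditional expectation of the sum over $U$ is therefore
$$X=\sum_U\Delta_U,\qquad\Delta_U=Z_{U',\beta}\,Z_{U'',\beta'},$$
where each factor uses its actual start state.

The second factor has mean zero given the past, so the $\Delta_U$ are martingale differences. Let $\phi$ be a $d$-test. By Hölder's inequality, $Z_{U',\beta}\,\phi$ equals $\|Z_{U',\beta}\|_{(|\beta|)}$ times a $|\beta'|$-test. That test is determined before $U''$ begins. Applying (5) first to $U''$ and then to $U'$ gives
$$\mathbb E[\langle\Delta_U,\phi\rangle^2\mid\text{past}]\le\Gamma_\beta^2\Gamma_{\beta'}^2\frac{|U|}\ell,\qquad\|\langle\Delta_U,\phi\rangle\|_h\le\Gamma_\beta\Gamma_{\beta'}.$$
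Use (6) with $S$ the end state of $W$. Summing over the at most $D$ lengths and over the pairs, we get
$$\Gamma_\alpha\le chD\sum_{\substack{\beta+\beta'=\alpha\\ \beta,\beta'\ne0}}\Gamma_\beta\Gamma_{\beta'}\tag{8}$$
for an absolute constant $c$.

*Step 4: summation.* Let $g_d=\sum_{1\le|\alpha|\le d}(32\rho)^{|\alpha|}\Gamma_\alpha$. There are at most $D$ variables, so (7) gives $g_1=O(c_1/(hD))$. Inequality (8) gives $g_d\le g_1+chD\,g_{d-1}^2$. For small $c_1$ we have $4chDg_1\le1$, and induction yields $g_{4D}\le2g_1$.

For $W$ of level $i$, the absolute sum of row $q$ of $Q_{W,\alpha}$ is $\mathbb E|Z_{W,\alpha}(u)|$, with start state $q$. Since $p/|\alpha|\ge h$, Minkowski's inequality and (5) bound its $L^h$ norm over $u$ by $\Gamma_\alpha$. At most $e^{2h}$ pairs $(W,q)$ give a nonzero row. Hence $\max_W\|Q_{W,\alpha}\|_\infty$ has average at most $e^2\Gamma_\alpha$ over $u$.

By Markov's inequality, (4) fails at level $i$ with probability at most $2e^2g_{4D}=O(c_1/(hD))$. Sum over the at most $D$ levels and take $c_1$ small. ∎

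*Reconnecting the ends.* Fix $u$ satisfying (4). For a matrix polynomial $P=\sum_\alpha P_\alpha z^\alpha$, put
$$\|P\|_R=\sum_\alpha R^{|\alpha|}\|P_\alpha\|_\infty.$$
This norm is submultiplicative. Let $R_i=32\rho\,2^{-i/D}$, which lies in $[16\rho,1]$ for $0\le i\le D$. We claim that every window $W$ of level $i$ satisfies
$$\|P_W(\rho,\dots,\rho,z_{i+1},\dots,z_{D+1})\|_{R_i}\le2.\tag{9}$$

At level zero the norm is at most $1+R_0\le2$. At level $i\ge1$, let $P$ be $P_W$ with only $z_1,\dots,z_{i-1}$ set to $\rho$. It is the product of the polynomials of the two halves of $W$, so $\|P\|_{R_{i-1}}\le4$ by induction. Now set $z_i=\rho$ and reduce the radius to $R_i$. The terms of $P$ fall into three groups.

- The constant term is a stochastic matrix and contributes $1$.
- The weight of a term that contains $z_i$, or has degree above $4D$, shrinks by a factor of at least $16$. These terms contribute at most $1/4$ in total.
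- The remaining terms have coefficients $Q_{W,\alpha}$ with $1\le|\alpha|\le4D$. By (4), they contribute at most $1/2$.

This proves (9).

*From coefficients to distance.* Take a window of length $\ell$ and a start state. Set every correlation except $z=z_{D+1}$ to $\rho$, and let $R=16\rho$. Let $f_q(z)$ be the probability of ending in state $q$, and put $a_q=\|f_q\|_R$. By (9), $\sum_qa_q\le2$.

On $|z|\le R/2$ we have $0\le f_q\le a_q$ and $|f_q''|\le3a_q/R^2$. So for $|z|,|t|\le R/4$,
$$0\le f_q(z)+tf_q'(z)+\frac{3a_qt^2}{2R^2}.$$
Choosing $|t|=\frac R4\sqrt{f_q(z)/a_q}$ gives $|f_q'|\le5\sqrt{a_qf_q}/R$ wherever $f_q>0$. Hence $\sqrt{f_q}$ is Lipschitz on $[0,\rho]$ with constant $\frac52\sqrt{a_q}/R$, and
$$\sum_q\Big(\sqrt{f_q(\rho)}-\sqrt{f_q((1-\varepsilon)\rho)}\Big)^2\le\varepsilon^2.$$

The two transition laws thus have Hellinger affinity at least $1-\varepsilon^2/2$ from every start state. Over $b=\lceil N/\ell\rceil$ windows, the sequences of boundary states have affinity at least $(1-\varepsilon^2/2)^b$. Their total variation distance is therefore at most
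$$\sqrt{1-(1-\varepsilon^2/2)^{2b}}\le\varepsilon\sqrt b.$$
Averaging over $u$, and adding $1/100$ for the failure of (4), proves the proposition. ∎

### B.4 Proof of Theorem 3

Put $r=2D+1$, $k=\lfloor(K-1)/(2r+2)\rfloor$, $\rho=8(r+2)^2/C$ and $h=2s$. For large $c_0$ we have $k\ge1$, $K\le4k(r+1)$ and $\rho\le c_1/(hD)^2$.

*The matrix.* Index mediators and outcomes by the same set of size $K$. It consists of the index $1$, the triples $(j,i,\tau)\in\{0,\dots,r\}\times[k]\times\{\pm1\}$, and any leftover indices. Given a chain $u$, let $v_j\in\mathbb R^K$ equal $\tau u_j(i)$ at $(j,i,\tau)$ and zero elsewhere. For correlations $z_j\in[0,\rho]$, define
$$H=\frac1{2k}\Big(\sum_{j=1}^r\frac{z_j}\rho v_jv_{j-1}^\top+e_1v_r^\top\Big),\qquad g=\frac{\mathbf 1+Ke_1}{2k},\qquad B=\rho(I-H)+\mathbf 1g^\top.$$
We have $H\mathbf 1=0$, $\|H\|_\infty\le1$ and $H^{r+2}=0$. The entries of $B$ are positive, and each row sums to $G=\rho+K/k\le4(r+2)$. Since $B=(I-H)(\rho I+\mathbf 1g^\top)$,
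$$B^{-1}=\frac1\rho\Big(I-\frac{\mathbf 1g^\top}G\Big)\sum_{j=0}^{r+1}H^j.\tag{10}$$
Thus $\|B\|_\infty\|B^{-1}\|_\infty\le8(r+2)^2/\rho=C$.

*The arm.* Let
$$\Theta=\frac B{2KG},\qquad w=2\cdot\mathbf 1+\frac\rho4B^{-1}v_0.$$
Then $\mathbf 1^\top\Theta w=1$. With $\pi_j=\prod_{i\le j}(z_i/\rho)$ and $\pi_0=1$,
$$\sum_{j=0}^{r+1}H^jv_0=\sum_{j=0}^r\pi_jv_j+\pi_re_1.$$
This vector has entries in $[-1,1]$, so (10) gives $w\in[\frac32,\frac52]^K$. Both assumptions hold. Since $g^\top v_j=0$ for all $j$,
$$\mathbb P(Y=y_1)=\frac{\rho+Kg_1}{2KG}\Big(2+\frac{\pi_r}4\Big(1-\frac{g_1}G\Big)\Big).$$
This does not depend on $u$. Because $g_1/G\in[\frac13,\frac23]$, its slope in $\pi_r$ is at least $1/72$.

Draw an independent chain for each arm. In the base instance, every arm has $z_{D+1}=(1-\varepsilon)\rho$ and all other correlations equal to $\rho$. Alternative $a$ raises $z_{D+1}$ to $\rho$ on arm $a$. We may therefore take $\Delta=\varepsilon/72$ in Lemma 5.

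*The records.* A record with mediator $(j,i,\tau)$ and observed outcome $(j-1,i',\tau')$ has probability
$$\frac{1-z_j\,\tau\tau'\,u_j(i)\,u_{j-1}(i')}{4kKG}.$$
Call it a record on link $j$. The total probability of each link does not depend on $(u,z)$. Given the link, $\tau$ is uniform and independent of $(i,i',-\tau\tau')$, which has law (2).

Every other record has a probability that does not depend on $(u,z)$. For complete records this follows from $u_r=\mathbf 1$. For missing outcomes it follows from $u_0=\mathbf 1$ and $B(w-\mathbf 1)=G\mathbf 1+\rho v_0/4$.

*The reduction.* Fix $a$, and condition on the following:

- the seed of the policy;
- the record that each other arm would return in each round;
- for each successive pull of $a$, its link and sign $\tau$, or the whole record if it lies on no link.

These variables are independent of the chain of arm $a$. They have the same law in the base and in alternative $a$.

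The policy is now a program for the chain problem, with one step per pull of $a$. Records on no link are idle steps. The state is the policy's memory and the round number after the latest pull, or a symbol indicating that the horizon has ended. There are at most $2^s(T+1)+1\le e^h$ states, and $N\le T\le e^h$. The state after $N$ steps determines whether $T_a\le N$.

Let $\ell$ be the largest power of two satisfying (3). Then $\ell\le(CK)^2\le2^D$, and
$$\sqrt\ell=\Omega\Big(\frac{CK}{s^{5/2}D^6}\Big).$$
Take $\varepsilon=\frac1{10}(1+N/\ell)^{-1/2}$. By Proposition 4, the probabilities of $\{T_a\le N\}$ differ by at most $0.11<1/6$. Lemma 5 then gives an instance with
$$\mathbb E[R_T]=\Omega(\varepsilon T)=\Omega\big(\min\{T,\sqrt{nT\ell}\}\big),$$
which is the stated bound. ∎
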